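# A Short Proof of the Corrected Numerical Decomposition Theorem for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Lamoureux and Wolkowicz splits a subspace into orthonormal directions along which a differentiable convex function is almost constant and directions along which it grows. We give a short, coordinate-free proof of their decomposition theorem, using one projection identity and two inequalities. The growth estimate of the theorem is false as printed. We prove it outside two explicit exceptional cases, and in those cases we prove a substitute. Together, these give the printed estimate for exactly those values of the parameters for which it is valid for all convex functions. The other assertions of the theorem are proved unchanged.

**Key Words.** Convex functions, directions of constancy, orthogonal decomposition, Gram–Schmidt process.

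## 1. Introduction

Let $f:R^n\to R$ be convex and differentiable. The vectors $d$ for which $f$ is constant on some segment $[x,x+\alpha d]$, $\alpha>0$, make up the *cone of directions of constancy* of $f$ at $x$. This cone enters optimality conditions that need no constraint qualification (Ref. 1). Wolkowicz (Ref. 2) showed how to compute it for faithfully convex functions. For a related exact decomposition of arbitrary finite convex functions, see Azagra (Ref. 3).

An arbitrarily small change in $f$ can collapse the cone. Lamoureux and Wolkowicz (Ref. 4) therefore posed an approximate problem. From a matrix $A$ with orthonormal columns and tolerances $\epsilon_0,\epsilon_1>0$, their algorithm constructs an orthonormal basis $p_1,\dots,p_k,q_1,\dots,q_s$ of the column space $\mathcal R(A)$. Their main result (Ref. 4, Theorem 2.1) consists of three bounds on directional derivatives and the growth estimate

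$$f((1+t)q_j)-f(0)\ge-\epsilon_0+t\epsilon_1,\tag{1}$$

asserted for $j=1,\dots,s$ and all real $t$.

In this generality (1) is false, even for linear $f$, so the theorem cannot be proved word for word. The argument in Ref. 4 needs $t\ge0$, and it does not apply to a vector $q_1$ produced by the initial test. Our theorem contains all that this argument establishes and also settles the remaining cases.

The proof in Ref. 4 is the only earlier one known to us. It forms a sequence of composite functions, differentiates them, and follows their gradients through products of Householder factors. It then derives three norm estimates and ends with a computation involving projection matrices. We dispense with this apparatus by regarding the algorithm as the classical Gram–Schmidt process applied to gradients. On the subspace in use at Step $j$, the sampled gradient acts as a scalar multiple of $q_j$. One bound at the origin then replaces the three norm estimates, and the final computation takes one line.

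The algorithm, the distinction between a large and a small gradient at the origin, and the idea of combining the tangent planes at the origin and at the sampled point are all due to Ref. 4. We assume no result from that paper. We work in exact arithmetic and do not treat its separate roundoff analysis.

Section 2 contains the whole proof. Section 3 shows that the correction to (1) is forced, and Section 4 gives numerical instances.

## 2. Algorithm

Fix a differentiable convex function $f:R^n\to R$, an $n\times p$ matrix $A$ with orthonormal columns, and $\epsilon_0,\epsilon_1>0$. Let

$$c=\|A^T\nabla f(0)\|,$$

which is the length of the orthogonal projection of $\nabla f(0)$ onto $\mathcal R(A)$. The proof of the theorem uses convexity only through the tangent inequality

$$f(y)\ge f(x)+\nabla f(x)^T(y-x).\tag{2}$$

**Algorithm 2.1** (Lamoureux and Wolkowicz)

*Initialization.* Let $P_0=A$ and $V_0=\mathcal R(A)$.

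*Step $i$, $i=1,2,\dots$.* If $i=1$ and $c>\epsilon_0$, take $x_1=0$. Otherwise, take for $x_i$ a column of $P_{i-1}$, or the negative of one, such that

$$|x_i^T\nabla f(x_i)|>\epsilon_1.\tag{3}$$

In either case, the orthogonal projection of $\nabla f(x_i)$ onto $V_{i-1}$ is nonzero. Write it as $\gamma_iq_i$, with $\gamma_i>0$ and $\|q_i\|=1$, so that

$$\nabla f(x_i)^Ty=\gamma_i\,q_i^Ty,\qquad\text{for all }y\in V_{i-1}.\tag{4}$$

Let $V_i$ be the orthogonal complement of $q_i$ in $V_{i-1}$, and let the columns of $P_i$ be any orthonormal basis of $V_i$.

*Termination.* Stop at the first $i$ for which no $x_i$ is available; this happens at the latest when $V_{i-1}=\{0\}$. Put $s=i-1$ and $k=p-s$, and call the columns of $P_s$ the vectors $p_1,\dots,p_k$.

The implementation in Ref. 4 is one way of making these choices. It maximizes the left side of (3) and sets $P_i=P_{i-1}A_i$. Here, $A_i$ is an orthogonal (Householder) matrix from which a column parallel to $d=P_{i-1}^T\nabla f(x_i)$ has been removed. The columns of $A_i$ are thus an orthonormal basis of $d^\perp$, and by (4) the isometry $P_{i-1}$ maps $d^\perp$ onto $V_i$.

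Call a pair $(j,t)$ *exceptional* in the following two cases:

- (E1) $c>\epsilon_0$ and $j=1$;
- (E2) $c\le\epsilon_0$ and $t<-1$.

**Theorem 2.1.** The vectors $p_1,\dots,p_k,q_1,\dots,q_s$ form an orthonormal basis of $\mathcal R(A)$, and

$$|p_j^T\nabla f(0)|\le\epsilon_0,\qquad j=1,\dots,k,\tag{5}$$

$$|p_j^T\nabla f(\pm p_j)|\le\epsilon_1,\qquad j=1,\dots,k,\tag{6}$$

$$|q_j^T\nabla f(0)|\le\epsilon_0,\qquad j=2,\dots,s.\tag{7}$$

For $j=1,\dots,s$ and $t\in R$, estimate (1) holds unless $(j,t)$ is exceptional. For exceptional pairs,

$$f((1+t)q_j)-f(0)\ge(1+t)c.\tag{8}$$

**Proof.** Each step splits the unit vector $q_i$ orthogonally off $V_{i-1}$, and the $p_j$ are an orthonormal basis of what remains. This gives the first assertion, and (6) is the stopping rule. We may assume that $f(0)=0$.

If $c>\epsilon_0$, then (4) reads $\nabla f(0)^Ty=c\,q_1^Ty$ on $V_0$. With (2), this proves (8) in case (E1). It also shows that $\nabla f(0)\perp V_1$. Put $(W,\delta)=(V_1,0)$ if $c>\epsilon_0$, and $(W,\delta)=(V_0,c)$ otherwise. Then $\delta\le\epsilon_0$ and, for all $y\in W$,

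$$|\nabla f(0)^Ty|\le\delta\|y\|,\qquad\text{whence, by (2),}\qquad f(y)\ge-\delta\|y\|.\tag{9}$$

This gives (5) and (7).

For every $j$ not covered by (E1), $x_j$ and $q_j$ are unit vectors in $V_{j-1}\subset W$. Thus $|q_j^Tx_j|\le1$, and $\gamma_j>\epsilon_1$ by (3) and (4). For $y\in V_{j-1}$, relations (2), (4), and (9) give

$$f(y)\ge f(x_j)+\gamma_j\,q_j^T(y-x_j)\ge-\epsilon_0+\gamma_j(q_j^Ty-1).\tag{10}$$

Take $y=(1+t)q_j$. If $t\ge0$, then (10) yields (1). If $t<0$, then (9) yields $f(y)\ge-\delta|1+t|$. In case (E2), this is (8). Otherwise, $\delta=0$ or $|1+t|\le1$, so that $f(y)\ge-\epsilon_0\ge-\epsilon_0+t\epsilon_1$. □

Because (9) and (10) hold on whole subspaces, they also describe $f$ away from the basis directions. Let $Q=[q_1,\dots,q_s]$.

**Corollary 2.1.** On the convex hull of $\pm p_1,\dots,\pm p_k$,

$$-\epsilon_0\le f(y)-f(0)\le\epsilon_1.\tag{11}$$

If $d_j$ is the first nonzero component of $d\in R^s$ and $td_j\ge1$, then

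$$f(tQd)-f(0)\ge\begin{cases}c\,td_1,&\text{if }c>\epsilon_0\text{ and }j=1,\\-\epsilon_0+(td_j-1)\epsilon_1,&\text{otherwise.}\end{cases}\tag{12}$$

In particular, $f$ is unbounded above on every line through the origin in $\mathcal R(Q)$.

**Proof.** The lower bound in (11) follows from (9). At $x=\pm p_j$, relations (2) and (6) give $f(x)-f(0)\le x^T\nabla f(x)\le\epsilon_1$, and convexity extends this bound to the hull.

The vector $y=tQd$ lies in $V_{j-1}$ and satisfies $q_j^Ty=td_j$. Hence, the first line of (12) follows from (2) and (4) at $x_1=0$, and the second follows from (10). □

## 3. Sharpness

For an exceptional pair, (8) implies (1) whenever

$$(1+t)c\ge-\epsilon_0+t\epsilon_1.\tag{13}$$

We now show that no further values of the parameters can be admitted.

**Theorem 3.1.** Fix $\epsilon_0,\epsilon_1>0$, $c\ge0$, and $t\in R$. The following are equivalent:

- (i) estimate (1) holds for $j=1,\dots,s$ for all $f$ and $A$ as in Section 2 with $\|A^T\nabla f(0)\|=c$;
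- (ii) either (13) holds, or else $c\le\epsilon_0$ and $t\ge-1$.

**Proof.** If $c\le\epsilon_0$ and $t\ge-1$, no pair $(j,t)$ is exceptional. So (ii) implies (i), by Theorem 2.1.

Suppose that (ii) fails, and take $n=p=1$, $A=[1]$, and $f(x)=cx$. If $c>\epsilon_0$, the algorithm takes $x_1=0$ and returns $q_1=1$. If $c\le\epsilon_0$, then $1+t<0$ and

$$(1+t)c<-\epsilon_0+t\epsilon_1<(1+t)\epsilon_1,$$

so $c>\epsilon_1$. Then (3) is satisfied, and again $q_1=1$. In both cases, (1) is exactly the false inequality (13). □

In particular, the theorem of Ref. 4 holds as printed when $c\le\min\{\epsilon_0,\epsilon_1\}$. When $\epsilon_1\le\epsilon_0$, it holds for every $c$ and all $t\ge-1$. Indeed, in both situations, every exceptional pair satisfies $(1+t)c\ge(1+t)\epsilon_1$, and hence (13).

## 4. Examples

The first example shows that changing the algorithm cannot rescue the printed statement.

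**Example 4.1.** Let $f(x)=2x$ on $R$, with $A=[1]$, $\epsilon_0=1$, and $\epsilon_1=3$. An orthonormal basis consists of one vector $v=\pm1$. It cannot be $p_1$, since (5) would require $2\le1$. It cannot be $q_1$, since (1) at $t=4$ would require $\pm10\ge11$.

The second example explains why (12) involves the first nonzero component of $d$, whereas inequality (24) of Ref. 4 involves the largest.

**Example 4.2.** Let $A=I_2$, $\epsilon_0=\epsilon_1=1$, and

$$f(\xi_1,\xi_2)=2\xi_1+\big(\max\{\xi_2-3\xi_1,0\}\big)^2.$$

*Step 1.* Since $\nabla f(0)=(2,0)^T$, we have $c=2$, $x_1=0$, and $q_1=(1,0)^T$.

*Step 2.* Of the candidates $\pm(0,1)^T$, only $(0,1)^T$ satisfies (3). The gradient there is $(-4,2)^T$, so $q_2=(0,1)^T$ and $Q=I_2$.

For $d=(1,3)^T$ and $t=3$, we find $f(tQd)-f(0)=6$, which is equality in (12). The bound $-\epsilon_0+(t\max_id_i-1)\epsilon_1$ equals $7$ and therefore fails.
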